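\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Random hyperplane tessellations without nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Let $K$ be a subset of the unit sphere with Gaussian mean width $w(K)$. Plan and Vershynin proved that
  among $m \ge C\delta^{-6} w(K)^2$ random hyperplanes, the proportion separating two points of $K$
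  is within $\delta$ of their normalized geodesic distance, simultaneously for all pairs and with high probability.
  We give a proof of about a page. It applies one elementary contraction lemma twice,
  and the only result it quotes is the bounded differences inequality.
  The proof gives $\delta^{-4}$ in place of $\delta^{-6}$. If the second contraction is replaced by
  a Gaussian comparison, it gives $\delta^{-3}$, which is optimal for random hyperplanes.
\end{abstract}

\maketitle

\section{Introduction}

Cut a set $K \subseteq S^{n-1}$ by $m$ hyperplanes through the origin. Can one read off the distance between
any two points of $K$ by counting the hyperplanes that pass between them?

To make the question precise, let $a_1,\ldots,a_m$ be normals of the hyperplanes and let $A$ be the matrix with these rows.
Put $\sign t = 1$ for $t \ge 0$ and $\sign t = -1$ for $t<0$. The two quantities to be compared are
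$$
d_A(x,y) = \frac{1}{m} \big| \{ i :\; \sign\ip{a_i}{x} \ne \sign\ip{a_i}{y} \} \big|
\quad \text{and} \quad
d(x,y) = \frac{1}{\pi} \arccos \ip{x}{y}.
$$

\begin{definition}[Uniform tessellation, \cite{PV}]
  The hyperplanes form a {\em $\delta$-uniform tessellation} of $K$ if
  $|d_A(x,y) - d(x,y)| \le \delta$ for all $x,y \in K$.
\end{definition}

A Haar distributed hyperplane separates $x$ and $y$ with probability $d(x,y)$, because it meets a plane
containing $x$ and $y$ in a uniformly distributed line. So a single pair is handled by the law of large numbers,
and the difficulty is to handle all pairs at once. Plan and Vershynin \cite{PV} found that the cost of doing so
is governed by the {\em Gaussian mean width}
$$
w(K) = \E \sup_{x \in K} |\ip{g}{x}|, \qquad g \sim \NN(0,I_n).
$$
The purpose of this paper is to give a simple proof of their theorem, in the following form.

\begin{theorem}[Tessellations by random hyperplanes]			\label{thm:main}
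  Suppose that $K \subseteq S^{n-1}$, $\delta>0$ and
  $$
  m \ge 2^{14} \delta^{-4} w(K)^2.
  $$
  Then $m$ independent Haar distributed hyperplanes form a $\delta$-uniform tessellation of $K$
  with probability at least $1 - 2\exp(-\delta^2 m/2)$.
\end{theorem}

\begin{remark}[The original statement]
  Theorem~1.2 of \cite{PV} assumes $m \ge C\delta^{-6} w(K)^2$ and gives probability $1-2\exp(-c\delta^2 m)$.
  For $\delta<1$ it is contained in Theorem~\ref{thm:main}, and for $\delta \ge 1$ it is trivial.
  Since $d_A(x,y)$ is the normalized Hamming distance between $\sign Ax$ and $\sign Ay$, the conclusion also says that
  $x \mapsto \sign Ax$ embeds $K$ into the cube $\{-1,1\}^m$ with additive error $\delta$.
\end{remark}

\subsection{Optimality}

At the price of one less elementary step, the same argument lowers the exponent further.

\begin{theorem}[Optimal exponent]			\label{thm:optimal}
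  The conclusion of Theorem~\ref{thm:main} also holds if
  $$
  m \ge 2^{16} \delta^{-3} w(K)^2.
  $$
\end{theorem}

No smaller exponent is possible. For every small $\delta$, Dirksen and Strachan \cite[Theorem~1.4]{DS} constructed a set $K$
for which $m \le c\delta^{-3} w(K)^2$ random hyperplanes fail to form a $\delta$-uniform tessellation
with probability at least $0.99$.

\subsection{Related work: covering arguments}

The earlier proofs that we know for general $K$ all pass through a net. In \cite{PV}, Sudakov's inequality bounds the size of the net,
and Chernoff's inequality with a union bound treats pairs of net points. The remainders are controlled in $\ell_1$
by symmetrization, contraction and Gaussian concentration. A softened Hamming distance then joins these estimates together.

Oymak and Recht \cite{OR} control the remainders by Slepian's lemma and order statistics. They reach
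$m \sim \delta^{-4} \log(1/\delta)\, w(K)^2$, and remove the logarithm by a sketching procedure.
Bilyk and Lacey \cite[Section~3.2]{BL} reach $m \sim \delta^{-3} w(K)^2$ for a different embedding,
which rounds each point to a net before taking signs; this does not give a uniform tessellation of $K$ itself.
Dirksen, Mendelson and Stollenwerk \cite{DMS} obtain sharp bounds for randomly shifted hyperplanes, also by means of a net.

\subsection{Related work: contraction, margins and hemispheres}

Our tools are classical, and the contribution is the way they are combined.
Lemma~\ref{lem:contraction} is a one-sided form of symmetrization followed by the contraction principle of Ledoux and Talagrand
\cite[Lemma~6.3, Theorem~4.12]{LT}. We prove it by the usual method of changing one summand at a time, as in \cite{MZ}.
Plan and Vershynin use these two tools to remove the absolute value from $|\ip{a_i}{x}|$ \cite[Lemma~2.1]{PV};
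we use them {\em after} taking signs. Majorizing a step function by a Lipschitz ramp is the device behind margin bounds
in learning theory \cite{KP, BaM}, and the complexity of Boolean combinations of classes is bounded by that of the classes in \cite{BaM}.

The idea that hemispheres should govern this problem appears in \cite{BL}, in terms of a limiting Gaussian process.
The empirical measure of half-spaces with normals in $K$ is studied by chaining in \cite{BM}.
Lemma~\ref{lem:comparison}, which is needed only for Theorem~\ref{thm:optimal}, is Khaoulani's version \cite{Kh}
of the inequalities of Chevet and Gordon \cite{G}.

\subsection{Overview of the argument}

Everything goes through one quantity, the {\em imbalance}
\begin{equation}			\label{eq:imbalance}
b_m(K) = \E \sup_{x \in K} \frac{1}{m} \sum_{i=1}^m \sign\ip{a_i}{x}.
\end{equation}
It is small when no hemisphere centered in $K$ contains much more than half of the normals.

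Whether two signs differ is a Lipschitz function of their average. So one contraction bounds the expected error of
the tessellation, from either side, by $2b_m(K)$. This step involves no approximation and costs no power of $\delta$.
Next, the sign function lies below a Lipschitz ramp, so a second contraction bounds $b_m(K)$ in terms of $w(K)$.
Finally, the error is concentrated because one hyperplane changes $d_A$ by at most $1/m$.
In particular, no net, entropy estimate, Gaussian comparison or Gaussian concentration is needed for Theorem~\ref{thm:main}.

Sections~\ref{sec:contraction} and \ref{sec:main} contain the complete proof of Theorem~\ref{thm:main}.
Section~\ref{sec:optimal} improves the bound on $b_m(K)$ and thereby proves Theorem~\ref{thm:optimal}.

\subsection{Notation}

From now on $a, a_1,\ldots,a_m$ are independent $\NN(0,I_n)$ vectors, so that the hyperplanes $a_i^\perp$ are independent
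and Haar distributed. Lipschitz constants and distances to sets refer to the Euclidean norm.
Passing to the closure does not change $w(K)$, so we take $K$ to be nonempty and compact.\footnote{This settles measurability.
Whenever we apply Lemma~\ref{lem:contraction} or Fact~\ref{fact:differences}, the functions being maximized are jointly continuous
in the normals and the index on each of finitely many $\sigma$-compact sets, namely those on which the signs are constant.
The events $\{\sup > t\}$ are projections of $\sigma$-compact sets, hence Borel.
In Lemma~\ref{lem:contraction} itself, the suprema are assumed to be measurable.}

\section{A contraction lemma}			\label{sec:contraction}

\begin{lemma}[Contraction]			\label{lem:contraction}
  Let $\FF$ be a family of functions $f : \R^n \to \R$ such that $\E \sup_{f \in \FF} |f(a)| < \infty$ and
  \begin{equation}			\label{eq:odd}
  -f(z) \le f(-z), \qquad f \in \FF, \; z \in \R^n.
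  \end{equation}
  If $\psi : \R \to \R$ is $L$-Lipschitz, then
  $$
  \E \sup_{f \in \FF} \sum_{i=1}^m \big[ \psi(f(a_i)) - \E \psi(f(a)) \big]
  \le 2L \, \E \sup_{f \in \FF} \sum_{i=1}^m f(a_i).
  $$
\end{lemma}

Condition \eqref{eq:odd} holds for odd functions. It is stated as an inequality so that it also covers
$z \mapsto \sign\ip{z}{x}$, where $\sign 0 = 1$.

\begin{proof}
By scaling we may take $L=1$. We claim that for every bounded $h : \FF \to \R$,
\begin{equation}			\label{eq:one step}
\E \sup_{f} \big[ h(f) + \psi(f(a)) - \E \psi(f(a)) \big] \le \E S(a),
\quad \text{where} \quad S(z) = \sup_f \big[ h(f) + 2f(z) \big].
\end{equation}
Indeed, splitting $h$ into two halves, we bound the left hand side by
\begin{align*}
&\E \sup_f \big[ \tfrac12 h(f) + \psi(f(a)) \big] + \E \sup_{f'} \big[ \tfrac12 h(f') - \psi(f'(a)) \big]
  && \text{(as $\sup \E \le \E \sup$)} \\
&\quad \le \E \sup_{f,f'} \big[ \tfrac12 h(f) + \tfrac12 h(f') + |f(a) - f'(a)| \big]
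  && \text{(as $\psi$ is $1$-Lipschitz)} \\
&\quad = \E \sup_{f,f'} \big[ \tfrac12 h(f) + \tfrac12 h(f') + f(a) - f'(a) \big]
  && \text{(exchange $f$ and $f'$ if needed)} \\
&\quad \le \tfrac12 \E S(a) + \tfrac12 \E S(-a) = \E S(a)
  && \text{(by \eqref{eq:odd} and the symmetry of $a$).}
\end{align*}
Now for $i=1,\ldots,m$ in turn, condition on all the vectors except $a_i$ and apply \eqref{eq:one step},
with $h(f)$ the sum of the other $m-1$ current summands. This replaces the $i$-th summand by $2f(a_i)$
and does not decrease the expected supremum.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} by two contractions}			\label{sec:main}

We quote one standard inequality, see \cite{McD} or \cite[Theorem~6.2]{BLM}.

\begin{fact}[Bounded differences]			\label{fact:differences}
  Let $Z$ be a function of $m$ independent random vectors that changes by at most $1/m$ when any one of them is changed.
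  Then $\P\{ Z > \E Z + u \} \le \exp(-2u^2 m)$ for all $u>0$.
\end{fact}

\subsection{From pairs to points}

\begin{lemma}[Small imbalance suffices]			\label{lem:pairs}
  If $b_m(K) \le \delta/4$, then the hyperplanes $a_i^\perp$ form a $\delta$-uniform tessellation of $K$
  with probability at least $1 - 2\exp(-\delta^2 m/2)$.
\end{lemma}

\begin{proof}
Let $Z_\pm = \sup_{x,y \in K} \pm \big( d_A(x,y) - d(x,y) \big)$. The functions
$$
f_{x,y}(z) = \tfrac12 \big( \sign\ip{z}{x} + \sign\ip{z}{y} \big), \qquad x,y \in K,
$$
satisfy \eqref{eq:odd}. The variable $1 - |f_{x,y}(a_i)|$ is the indicator that $a_i^\perp$ separates $x$ and $y$,
so its mean is $d(x,y)$ and its average over $i$ is $d_A(x,y)$. Lemma~\ref{lem:contraction} with $\psi(t) = \pm(1-|t|)$ gives
$$
\E Z_\pm \le 2 \E \sup_{x,y \in K} \frac{1}{m} \sum_{i=1}^m f_{x,y}(a_i) = 2 b_m(K) \le \frac{\delta}{2}.
$$
Changing one $a_i$ changes $Z_\pm$ by at most $1/m$. By Fact~\ref{fact:differences} with $u = \delta/2$,
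each of $Z_+$ and $Z_-$ exceeds $\delta$ with probability at most $\exp(-\delta^2 m/2)$.
\end{proof}

\subsection{Control of the imbalance}

\begin{lemma}[Imbalance and mean width]			\label{lem:imbalance}
  For every $\tau>0$,
  $$
  b_m(K) \le \tau + \frac{2 w(K)}{\tau \sqrt{m}}.
  $$
\end{lemma}

\begin{proof}
Let $\psi$ equal $-1$ on $(-\infty,-2\tau]$, equal $1$ on $[0,\infty)$, and be linear in between.
Then $\psi$ is $(1/\tau)$-Lipschitz, $\psi \ge \sign$, and the area between the two graphs is $2\tau$.
For $x \in K$ the variable $\ip{a}{x}$ is symmetric with density at most $1/2$, so $\E \psi(\ip{a}{x}) \le \tau$.
Lemma~\ref{lem:contraction} for the linear functions $z \mapsto \ip{z}{x}$, $x \in K$, gives
$$
b_m(K) \le \E \sup_{x \in K} \frac{1}{m} \sum_{i=1}^m \psi(\ip{a_i}{x})
\le \tau + \frac{2}{\tau} \E \sup_{x \in K} \Big\langle \frac{1}{m} \sum_{i=1}^m a_i, x \Big\rangle.
$$
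It remains to note that $\frac1m \sum_i a_i$ has the same law as $g/\sqrt{m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\tau = \delta/8$ in Lemma~\ref{lem:imbalance}. Since $\sqrt{m} \ge 128\, \delta^{-2} w(K)$,
we get $b_m(K) \le \delta/8 + \delta/8$, and Lemma~\ref{lem:pairs} applies. \qed

\section{Proof of Theorem~\ref{thm:optimal} on the optimal exponent}			\label{sec:optimal}

We keep Lemma~\ref{lem:pairs} and sharpen Lemma~\ref{lem:imbalance}. This takes two textbook facts about Gaussian vectors,
see \cite[Theorem~3.20]{BLM} and \cite[Section~7.2]{V}. The first is Poincar\'e's inequality: a $1$-Lipschitz function of
a standard Gaussian vector has variance at most $1$. The second is the interpolation formula: if $X,Y$ are independent
centered Gaussian vectors with covariance matrices $\Sigma^X, \Sigma^Y$, and $H$ is smooth with bounded first and second derivatives, then
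\begin{equation}			\label{eq:interpolation}
\E H(X) - \E H(Y) = \frac12 \int_0^1 \E \sum_{k,l} (\Sigma^X - \Sigma^Y)_{kl} \; \partial_k \partial_l H \big( \sqrt{t}\, X + \sqrt{1-t}\, Y \big) \, dt.
\end{equation}

\subsection{A Gaussian comparison}

The next inequality is known \cite{Kh}; we include a proof for completeness.

\begin{lemma}[Comparison]			\label{lem:comparison}
  Let $F : \R^m \to \R$ be $1$-Lipschitz and let $\xi \sim \NN(0,I_m)$. Then
  $$
  \E \sup_{x \in K} F(Ax) \le \E F(\xi) + w(K).
  $$
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $K$ is finite. Convolving with a narrow bump function, we may assume that $F$ is smooth
with bounded second derivatives. Let $A$, $\xi$, $g \sim \NN(0,I_n)$ and $\gamma \sim \NN(0,1)$ be independent, and let $\lambda>0$.
We use \eqref{eq:interpolation} for
$$
X = (Ax, \gamma)_{x \in K}, \qquad Y = (\xi, \ip{g}{x})_{x \in K}, \qquad
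H\big( (u_x,s_x)_{x \in K} \big) = \frac{1}{\lambda} \log \sum_{x \in K} e^{\lambda (F(u_x) + s_x)}.
$$
The entry of $\Sigma^X - \Sigma^Y$ is $1-\ip{x}{y}$ for the pair of coordinates $(s_x,s_y)$, it is $\ip{x}{y}-1$
for the pair $(u_x(i),u_y(i))$, and it is zero for all other pairs. In particular, only $x \ne y$ contribute.
The corresponding second derivatives of $H$ are $-\lambda p_x p_y$ and $-\lambda p_x p_y \, \partial_i F(u_x) \, \partial_i F(u_y)$,
where $p_x = \partial H/\partial s_x > 0$. Since $\|\nabla F\|_2 \le 1$, the sum in \eqref{eq:interpolation} equals
$$
-\lambda \sum_{x \ne y} p_x p_y \big( 1 - \ip{x}{y} \big) \big( 1 - \ip{\nabla F(u_x)}{\nabla F(u_y)} \big) \le 0.
$$
Thus $\E H(X) \le \E H(Y)$. As $\lambda \to \infty$, the function $H$ converges uniformly to $\max_x (F(u_x) + s_x)$, and the lemma follows.
\end{proof}

\subsection{Sharper control of the imbalance}

\begin{lemma}[Imbalance and mean width: sharp version]			\label{lem:imbalance sharp}
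  For every $\tau>0$,
  $$
  b_m(K) \le 2\tau + \frac{20\, w(K)^2}{\tau^2 m}.
  $$
\end{lemma}

\begin{proof}
Since $b_m(K) \le 1$ and $w(K) \ge \sqrt{2/\pi}$, we may assume that $\tau^2 m \ge 2$.
Let $F(u)$ be the distance from $u \in \R^m$ to the closed set
$$
B = \big\{ v \in \R^m :\; v_i > -\tau \text{ for at most } (\tfrac12 + \tau) m \text{ indices } i \big\}.
$$
Let $v \in B$ be a point nearest to $u$. If $u_i \ge 0$, then either $v_i > -\tau$ or $|u_i - v_i| \ge \tau$.
So $u$ has at most $(\frac12+\tau)m + F(u)^2/\tau^2$ nonnegative coordinates. Taking $u = Ax$, we obtain
\begin{equation}			\label{eq:b by D}
b_m(K) \le 2\tau + \frac{2 \E D^2}{\tau^2 m}, \quad \text{where} \quad D = \sup_{x \in K} F(Ax).
\end{equation}

The number of coordinates of $\xi \sim \NN(0,I_m)$ exceeding $-\tau$ has mean at most $(1+\tau)m/2$ and variance at most $m/4$.
By Chebyshev's inequality, $\P\{\xi \notin B\} \le 1/(\tau^2 m) \le 1/2$. As $F$ vanishes on $B$, Poincar\'e's inequality gives
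$\frac12 (\E F(\xi))^2 \le \Var F(\xi) \le 1$. Hence $\E D \le \sqrt{2} + w(K)$ by Lemma~\ref{lem:comparison}.
Moreover, $D$ is a $1$-Lipschitz function of the entries of $A$, so $\Var D \le 1$. Using $w(K) \ge \sqrt{2/\pi}$ again, we find
$$
\E D^2 \le 1 + \big( \sqrt{2} + w(K) \big)^2 \le \Big[ \frac{\pi}{2} + (\sqrt{\pi}+1)^2 \Big] w(K)^2 \le 10\, w(K)^2.
$$
Together with \eqref{eq:b by D}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

Take $\tau = \delta/16$ in Lemma~\ref{lem:imbalance sharp}. Since $m \ge 2^{16} \delta^{-3} w(K)^2$,
we get $b_m(K) \le \delta/8 + 20\delta/256 \le \delta/4$, and Lemma~\ref{lem:pairs} applies. \qed

\end{document}
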